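# Kendall's Tau and the Hazard Ratio: The Exact Region for Complete Data and a Sharp Censoring Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kendall's tau between a group indicator and a failure time, $\tau_b$, has been proposed as a replacement for the hazard ratio. The two measures determine each other under proportional hazards. We find how far apart they can be without that assumption. For continuous, uncensored failure times and every allocation ratio, we obtain the exact set of pairs formed by $\tau_b$ and the limit of the Cox estimate, together with the extremal distributions. With equal allocation, a hazard ratio of one is compatible with precisely the values $|\tau_b|\le\tau_*\approx0.4124$, and $\tau_b=0$ with hazard ratios from about $0.440$ to $2.273$.

We then allow independent right censoring, with equal allocation and an arbitrary censoring distribution common to both groups. If the censoring probability is at most $c_*\approx0.5501$, the log-rank statistic has the sign of $\tau_b$ in large samples whenever $|\tau_b|>\tau_*$. Neither constant can be improved. Thus censoring up to 55% of the subjects does not enlarge the worst sign disagreement at all, while any rate above $c_*$ does. We also find the sharp asymptotic behavior as the censoring probability tends to one.

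## 1. INTRODUCTION

Two groups of survival times are usually compared by the log-rank (LR) test and summarized by the hazard ratio of Cox (1972). When the proportional hazards (PH) assumption fails, the Cox estimate converges to the root of a population score equation that depends on the allocation and the censoring (Struthers and Kalbfleisch, 1986; Xu and O'Quigley, 2000). Tai, Wang and Wells (2022) recommend reporting
$$\tau_b=\Pr(T^{(1)}>T^{(0)})-\Pr(T^{(1)}<T^{(0)})$$
instead, and using it to set non-inferiority margins. They estimate it by the Wilcoxon–Mann–Whitney (WMW) statistic and, under censoring, by a version of the statistic of Efron (1967); see also Dobler and Pauly (2018). Their case includes a Weibull pair with $\tau_b\approx0$ for which the LR statistic favors either group, depending on the censoring.

That example leaves open how large the disagreement can be. Under PH with ratio $\theta$ we have $\tau_b=(1-\theta)/(1+\theta)$, which underlies the probabilistic interpretation of the hazard ratio (De Neve and Gerds, 2020). Without PH, the link can be restored by reweighting the Cox score (Kalbfleisch and Prentice, 1981; Schemper, Wakounig and Heinze, 2009; Therneau and Watson, 2017). For the ordinary unweighted score, the literature offers examples and qualitative results on crossing curves (Magirr, 2021; Grendar, 2026). We know of no earlier sharp bound on either measure in terms of the other.

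In this article we construct the most extreme examples and prove that they cannot be improved. The question is of the same kind as that of the exact region of Kendall's tau and Spearman's rho (Schreyer, Paulin and Trutschnig, 2017). We plot one survival function against the other, a device used by Birnbaum and Klose (1957) to bound the WMW variance. The multiplier argument for complete data is in the tradition of the Neyman–Pearson lemma, and one step for censored data uses the cut criterion of Karlin and Novikoff (1963). The censored problem is harder because the failure and censoring distributions vary together. We solve it by showing that the LR drift, as a function of the pooled survival probability, lies above a suitable line.

Section 2 gives the exact region for complete data. Section 3 treats sign reversal under right censoring. Section 4 contains numerical examples and Section 5 concluding remarks. The theorems are proved in the Supporting Information.

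## 2. THE EXACT REGION FOR COMPLETE DATA

### 2.1 The two measures

Throughout, $T^{(0)}$ and $T^{(1)}$ are independent, positive, finite failure times with continuous survival functions $S_\ell=1-F_\ell$. Group $\ell$ has limiting proportion $p_\ell\in(0,1)$, and $r=p_1/p_0$. The censoring time $C\in[0,\infty]$ is independent of the failure time and the group, with survival function $G$. Complete data means $G\equiv1$. Define
$$\Psi(\theta)=\int_0^\infty G\,\frac{\theta S_1\,dF_0-S_0\,dF_1}{S_0+r\theta S_1}.\tag{1}$$

Under fixed or random grouping with total sample size $n$, the partial likelihood score divided by $n$ converges to $-p_1\Psi(\theta)$. In particular, the LR statistic divided by $n$ converges to $p_1\Psi(1)$ when signed so that positive values favor Group 1. Our theorems concern these population quantities.

Suppose the data are complete. With $\pi_\theta=r\theta S_1/(S_0+r\theta S_1)$,
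$$r\Psi(\theta)=\int\pi_\theta\,(dF_0+r\,dF_1)-r.$$
This increases strictly from $-r\Pr\{S_0(T^{(1)})>0\}$ to $\Pr\{S_1(T^{(0)})>0\}$. If $|\tau_b|<1$, it therefore has a unique root $\theta_{\rm Cox}\in(0,\infty)$, which is the limit of the Cox estimate.

Let $\phi(a)=S_1\{S_0^{-1}(a)\}$ for $0<a<1$. Then $\phi$ is nondecreasing and
$$\tau_b=2\int_0^1\phi(a)\,da-1.$$
Every nondecreasing $\phi$ with values in $[0,1]$ arises in this way, up to a null set. To see this, complete its graph by vertical segments and let $(S_0(t),S_1(t))$ traverse it from $(1,1)$ to $(0,0)$ with $S_0(t)+S_1(t)=2-t$.

### 2.2 The boundary of the region

Fix $r,\theta>0$ and put
$$\Phi(x)=\frac{\log(1+\theta x)}{\theta}+\frac{(\theta-1)x}{1+\theta x},\qquad \Phi'(x)=\frac{\theta(1+x)}{(1+\theta x)^2}.$$
For $0\le v\le\max\Phi'$, let $\xi(v)$ be the smallest $x\ge0$ with $\Phi'(x)\ge v$. Thus $\xi(v)=0$ for $v\le\theta$. Larger values of $v$ occur only if $\theta<1/2$, and for them
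$$\xi(v)=\frac1\theta\left\{\frac{2(1-\theta)}{1+\sqrt{1-4(1-\theta)v}}-1\right\}.$$
For $0<z\le1$ define
$$m_z=\sup_{0\le x<r/z}\frac{\Phi(r/z)-\Phi(x)}{r/z-x},\qquad
\phi_z(a)=\begin{cases}(a/r)\,\xi(m_za/z),&a<z,\\[2pt]1,&a\ge z.\end{cases}$$

**Theorem 1.** *Assume complete data and fix $r,\theta>0$. Exactly one $z\in(0,1)$ satisfies*
$$\int_0^1\Phi\{r\phi_z(a)/a\}\,da=\theta^{-1}\log(1+r\theta).\tag{2}$$
*For this $z$, put $\tau^+(\theta,r)=2\int_0^1\phi_z-1$.*

*(a) Every pair of continuous distributions satisfies*
$$\Psi(\theta)\ge\frac{m_z}{2z}\{\tau_b-\tau^+(\theta,r)\},\tag{3}$$
*with equality if and only if $\phi=\phi_z$ almost everywhere.*

*(b) There is a pair with $\theta_{\rm Cox}=\theta$ and $\tau_b=\tau$ if and only if*
$$-\tau^+(1/\theta,1/r)\le\tau\le\tau^+(\theta,r).$$

*(c) If $\theta\ge1/2$, then $\phi_z(a)=I(a\ge z)$ and $\tau^+(\theta,r)=1-2z$, and (2) becomes*
$$r\theta^2\log\frac{1+r\theta}{z+r\theta}=z\log\frac{z+r\theta}{z}.\tag{4}$$

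The proof is in Web Appendix A. In the extremal pair of part (c), a fraction $1-z$ of Group 0 fails first, then all of Group 1, and then the rest of Group 0. For small $\theta$, part of Group 1 may survive into the last phase, and $\phi_z$ then has a curved piece.

The function $\tau^+(\theta,r)$ is strictly decreasing in $\theta$. Indeed, the extremal pair for a larger hazard ratio has $\Psi(\theta)<0$, and (3) applies to it.

### 2.3 Equal allocation

Let $\chi(x)=(1+x)\log(1+x)-x\log x$, an increasing concave function with $\chi(0)=0$. For $r=\theta=1$, equation (4) reads $\chi(z)=\log2$. Denote its root by $z_*$ and put $\tau_*=1-2z_*$:
$$z_*\approx0.293815,\qquad \tau_*\approx0.41237.$$

With complete data and equal allocation, the LR drift therefore has the sign of $\tau_b$ whenever $|\tau_b|>\tau_*$. For every $\tau\in(0,\tau_*)$, the step function with jump at $(1-\tau)/2$ has $\tau_b=\tau$ and $\Psi(1)<0$. For that pair, the LR and WMW tests reject in opposite directions with probability tending to one.

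## 3. SIGN REVERSAL FOR RIGHT CENSORED DATA

### 3.1 The critical censoring probability

Assume now that $p_0=p_1=1/2$, and let $\delta=I(T\le C)$ for a randomly chosen subject. For $0\le c<1$, define
$$\tau_{\rm rev}(c)=\sup\{\tau_b:\ \Psi(1)\le0,\ \Pr(\delta=0)\le c\}.$$
The supremum is over all continuous $S_0,S_1$ and all common censoring distributions $G$. It is the largest advantage for Group 1 that the LR drift can miss or reverse. Here $\tau_b$ is the full population value, whether or not follow-up is long enough to identify it.

Theorem 1 gives $\tau_{\rm rev}(0)=\tau_*$. Censoring can change the sign of the LR drift, so one might expect $\tau_{\rm rev}$ to increase as soon as $c>0$. In fact it is constant up to
$$c_*=1-\frac1{1+2\tau_*\log(1+1/z_*)}\approx0.5501.$$

**Theorem 2.** *Assume continuous failure times, equal allocation, and independent censoring with a common distribution.*

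*(a) If $\Pr(\delta=0)\le c_*$ and $|\tau_b|>\tau_*$, then $\Psi(1)$ is nonzero and has the sign of $\tau_b$.*

*(b) For every $c\in(c_*,1)$ there are distributions with $\Pr(\delta=0)=c$, $\tau_b>\tau_*$ and $\Psi(1)<0$. The function $G$ can be taken continuous and bounded away from zero on the support of the failure times.*

*Consequently $\tau_{\rm rev}(c)=\tau_*$ if and only if $c\le c_*$.*

The proof is in Web Appendix B. Since $\Psi$ is nondecreasing, part (a) also determines on which side of one a limiting Cox hazard ratio lies. In part (b), $\tau_b$ is identifiable and the inverse censoring weights are bounded, so the reversal is not caused by insufficient follow-up.

### 3.2 Heavy censoring and unequal censoring

Under very heavy censoring, even nearly complete separation of the groups can be reversed.

**Theorem 3.** *Assume continuous failure times, equal allocation, and independent censoring with a common distribution. Then*
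$$\lim_{c\uparrow1}\frac{1-\tau_{\rm rev}(c)}{1-c}=\frac{4\log2}{1+\log2}\approx1.638.$$

The proof is in Web Appendix C.

The common censoring distribution is essential in Theorem 2. Take the extremal pair of Section 2.3, and censor a fraction $1-1/r$ of Group 0 before any failure occurs, where $r>1$. The LR drift is then a positive multiple of the complete-data drift at allocation ratio $r$, namely
$$\log\frac{1+r}{z_*+r}-\frac{z_*}r\log\Big(1+\frac r{z_*}\Big).$$
At $r=1$ this vanishes and has derivative $z_*\log(1+1/z_*)-1/2\approx-0.064$. It is therefore negative for $r$ slightly above one, and remains negative if $z_*$ is slightly decreased. Hence an arbitrarily small amount of unequal censoring permits a reversal with $\tau_b>\tau_*$.

## 4. NUMERICAL EXAMPLES

### 4.1 Converting a hazard ratio to Kendall's tau

Table 1 follows from Theorem 1 by solving (4).

*Table 1: Exact range of $\tau_b$ for complete data and equal allocation, to three decimals.*

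| $\theta_{\rm Cox}$ | Smallest $\tau_b$ | $\tau_b$ under PH | Largest $\tau_b$ |
|---|---|---|---|
| 1/2 | −0.062 | 0.333 | 0.720 |
| 2/3 | −0.206 | 0.200 | 0.604 |
| 4/5 | −0.299 | 0.111 | 0.521 |
| 1 | −0.412 | 0 | 0.412 |
| 5/4 | −0.521 | −0.111 | 0.299 |

A non-inferiority margin of $1.25$ for the hazard ratio corresponds to a tau margin of $-0.111$ under PH, but to $-0.521$ in general. Setting $z=1/2$ in (4) gives $\theta\approx2.273$. Thus $\tau_b=0$ is compatible with exactly the hazard ratios between this value and its reciprocal, about $0.440$. Even a halved hazard ratio does not imply $\tau_b>0$.

### 4.2 A reversal beyond the complete-data limit

Let the following occur in order.

1. Ten percent of Group 1 fail.
2. Each remaining subject is censored with probability $12/19$, and there is no further censoring.
3. Seventy-nine percent of Group 0 fail.
4. The rest of Group 1 fail, followed by the rest of Group 0.

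The censoring probability is $0.6$ and $\tau_b=0.422>\tau_*$, while $\Psi(1)\approx-0.0019$. By Theorem 2, no example with this value of $\tau_b$ and a negative drift exists under equal allocation and common censoring of 55% or less.

## 5. CONCLUDING REMARKS

Without PH, Kendall's tau and the Cox hazard ratio constrain each other only weakly, and Theorem 1 describes that constraint completely for uncensored data. A margin stated on one scale should not be moved to the other by the PH formula. The extremal distributions have gaps in their supports, but excluding gaps does not improve the bounds. By (S2) below, both $\tau_b$ and $\Psi(\theta)$ are continuous under pointwise approximation of $\phi$ by smooth, strictly increasing functions.

For censored data we have settled the sign question under equal allocation and common censoring up to $c_*$, and asymptotically as $c\uparrow1$. We have not determined $\tau_{\rm rev}(c)$ between these regimes, nor the censored region for other allocations and hazard ratios.

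---

# Supporting Information

## Web Appendix A: Complete Data

### Web Appendix A1: A representation of the score

Let $P(a,b)=(a/\theta)\log(1+r\theta b/a)$, extended continuously by $P(0,b)=0$. With $x=rb/a$,
$$\frac{\partial P}{\partial b}=\frac{ra}{a+r\theta b},\qquad \frac{\partial P}{\partial a}=\Phi(x)-\frac{\theta x}{1+\theta x}.$$
The chain rule for continuous functions of bounded variation gives
$$r\int_0^t\frac{\theta S_1dF_0-S_0dF_1}{S_0+r\theta S_1}
=\int_0^t\Phi(rS_1/S_0)\,dF_0+P\{S_0(t),S_1(t)\}-P(1,1)\tag{S1}$$
while $S_0(t)>0$. The identity extends to all $t\le\infty$ by continuity, since both sides are constant once $S_0$ vanishes. For complete data it follows that
$$r\Psi(\theta)=\int_0^1\Phi\{r\phi(a)/a\}\,da-\theta^{-1}\log(1+r\theta).\tag{S2}$$

The right side is strictly increasing in $\phi$. It is continuous under almost everywhere convergence, because $\Phi(r/a)$ is integrable. By (1), it vanishes at the PH curve $\phi(a)=a^\theta$.

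### Web Appendix A2: Proof of Theorem 1

The mean value theorem gives $m_z\le\max_{[0,r/z]}\Phi'$, so $\xi(m_z)\le r/z$. Hence $\phi_z$ is well defined and nondecreasing, and $\phi_z(a)\le a/z<1$ for $a<z$.

*Step 1: pointwise minimization.* We show that for $a\ne z$, the unique minimizer over $b\in[0,1]$ of
$$J_a(b)=\Phi(rb/a)-(rm_z/z)\,b$$
is $\phi_z(a)$. Note that $\Phi''(x)$ has the sign of $1-2\theta-\theta x$.

If $\theta\ge1/2$, then $\Phi$ is strictly concave. Thus $m_z=(z/r)\Phi(r/z)<\theta$ and $\phi_z(a)=I(a\ge z)$. The function $J_a$ is strictly concave, with $J_a(0)=0$ and $J_a(1)=\Phi(r/a)-\Phi(r/z)$. The claim follows.

Let $\theta<1/2$. Then $\Phi'$ first increases strictly and then decreases strictly. On any interval $[0,X]$, a minimizer of $\Phi(x)-vx$ must therefore be $\xi(v)$ or $X$. Moreover,
$$J_a'(b)=\frac{r\theta(a+rb)}{(a+r\theta b)^2}-\frac{rm_z}{z}$$
is strictly decreasing in $a$.

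By the definition of $m_z$, the point $b=1$ minimizes $J_z$. So does $b_z=z\xi(m_z)/r$. Indeed, if the supremum defining $m_z$ is attained at some $x<r/z$, that $x$ minimizes $\Phi(x)-m_zx$ and so equals $\xi(m_z)$. Otherwise $m_z=\Phi'(r/z)$ and $r/z$ lies in the convex part of $\Phi$, so that $b_z=1$.

For $a>z$ and $b<1$ we now have
$$J_a(1)-J_a(b)<J_z(1)-J_z(b)\le0,$$
so $1$ is the unique minimizer.

For $a<z$, the point $1$ is not a minimizer. If $b_z<1$, this follows from $J_a(1)-J_a(b_z)>J_z(1)-J_z(b_z)=0$. If $b_z=1$, it follows from $J_a'(1)>J_z'(1)=0$. The only remaining candidate is $(a/r)\xi(m_za/z)=\phi_z(a)$.

*Step 2: the root and the inequality.* Writing $x=yr/z$ expresses $m_z$ as the maximum over $y\in[0,1]$ of a jointly continuous function. Hence $m_z$ is continuous in $z$, and so is (S2) evaluated at $\phi_z$.

As $z\downarrow0$, we have $\phi_z\to1$ and the limit of (S2) is positive. At $z=1$ we have $\phi_1(a)<a^\theta$ on $(0,1)$, because $\phi_1=0$ if $\theta\ge1/2$ and $\phi_1(a)\le a$ otherwise. Thus (S2) is negative at $z=1$, and (2) has a root in $(0,1)$.

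For any root, integrating $J_a\{\phi(a)\}\ge J_a\{\phi_z(a)\}$ gives (3) and its equality condition. If $z$ and $z'$ are both roots, applying (3) in both directions shows that $\phi_z$ and $\phi_{z'}$ have the same integral. Equality then holds in (3), so the two functions agree almost everywhere and $z=z'$. This proves uniqueness and (a). Evaluating (1) for the step function proves (c).

*Step 3: filling the region.* Interchanging the groups maps $(\tau_b,\theta_{\rm Cox},r)$ to $(-\tau_b,1/\theta_{\rm Cox},1/r)$. With (3), this proves necessity in (b). By the same symmetry, it suffices to attain each $\tau$ between $(1-\theta)/(1+\theta)$ and $\tau^+=\tau^+(\theta,r)$.

The nondecreasing functions
$$\frac{1+\tau}{1+\tau^+}\,\phi_z(a)\qquad\text{and}\qquad a^{(1-\tau)/(1+\tau)}$$
both have $\tau_b=\tau$. The first is at most $\phi_z$, so it has $\Psi(\theta)\le0$. The second is at least $a^\theta$, so it has $\Psi(\theta)\ge0$. Some convex combination therefore has $\Psi(\theta)=0$ and $\tau_b=\tau$. ∎

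## Web Appendix B: The Critical Censoring Probability

From now on $r=\theta=1$, and we write $z$ for $z_*$. Put
$$K_*=\log(1+1/z)\approx1.48240,\qquad \mu=\tfrac12+(1-2z)K_*\approx1.11130,$$
$$\sigma=2c_*=2-1/\mu\approx1.10015.$$
All numerical comparisons below have margins larger than the rounding errors.

A *path* is a continuous curve in the unit square along which both coordinates $(a,b)$ are nonincreasing. The *level* of a point is $a+b$. The *gain* and *loss* of a path are, respectively,
$$\int\frac{a\,db-b\,da}{a+b}\qquad\text{and}\qquad-\int a\,db.$$
Let $D(t)$, $L(t)$ and $s(t)$ be the gain, loss and final level of the path $(S_0,S_1)$ up to time $t$. Fubini's theorem gives
$$\Psi(1)=E\{D(C)\},\qquad 2\Pr(\delta=0)=E\{s(C)\},\qquad \tau_b=1-2L(\infty).\tag{S3}$$

The main task is to show that if $L(\infty)<z$, then $D(t)\ge\kappa\{\sigma-s(t)\}$ for some $\kappa\ge0$ and all $t$.

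### Web Appendix B1: Replacing a path by one step

Fix a starting point $(a,b)$ with $b>0$ and level $s=a+b$, and fix $l>0$. For $w\ge l/b$ define
$$u(w)=w+b-\frac lw,\qquad V(w)=b\log\frac{s}{w+b}-w\log\frac{w+b}{u(w)}.\tag{S4}$$
The function $u$ increases from $l/b$ to infinity. If $w\le a$, the path that moves horizontally to $(w,b)$ and then vertically to $(w,b-l/w)$ has gain $V(w)$, loss $l$ and final level $u(w)$. Let $f(x)=x\log x$, with $0\log0=0$.

**Lemma 1.** *Consider a path from $(a,b)$ to $(a',b')$, and let $s'=a'+b'$ and $d=b-b'$.*

*(a) If $d>0$ and the loss is $wd$, then $a'\le w\le a$ and the gain is at least*
$$H(w,d)=b\log s-f(w+b)+f(w+b-d)-(b-d)\log s'.$$

*(b) If the loss is at most $l$, the gain is at least $V(w)$, where $w$ solves $u(w)=\max(s',l/b)$.*

*Proof.* (a) The number $w$ is an average of the first coordinate, so $a'\le w\le a$. Write the second coordinate as a function $B(v)$ of the level $v$. This function is Lipschitz with $0\le B'\le1$. The gain equals
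$$\int_{s'}^s\frac{B(v)}v\,dv-d=b\log s-b'\log s'-\int_{s'}^s(1+\log v)B'(v)\,dv.$$

The loss is $\int(v-B)B'\,dv=wd$. Hence $B'$ has the same integral and first moment as the indicator $1_I$ of the interval $I=[w+b',w+b]$. If $w+b'=0$, this forces $B'=1_I$ almost everywhere. Otherwise let $q$ be the affine function that agrees with $1+\log v$ at the endpoints of $I$. By concavity,
$$\{1+\log v-q(v)\}\{B'(v)-1_I(v)\}\le0.$$
In both cases $\int(1+\log v)B'\,dv\le f(w+b)-f(w+b')$, which proves (a).

(b) Suppose $d>0$. Since $H$ decreases in $w$, we may replace $w$ by $l/d$. We then have $u=w+b-d\ge s'$. If $d<b$, increase $d$ while keeping $wd=l$ and $s'$ fixed. As long as $u\ge s'$ and $d\le b$, the derivative of $H$ is
$$\frac wd\log\Big(1+\frac du\Big)-1-\log\frac u{s'}\le\frac wu-1\le0.$$
Stop when $u=s'$ or $d=b$. In either case $H=V(w)$ and $u=\max(s',l/b)$.

If $d=0$, the gain is $b\log(s/s')=\lim_{d\downarrow0}H(l/d,d)$, and the same argument applies. ∎

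**Lemma 2.** *For $\kappa\ge0$, the function $W=V+\kappa u$ has no local minimum at a point $w>l/b$ where $2\kappa u(w)\le b$.*

*Proof.* Put $x=w/u\in(0,1)$ and $y=l/(wu)>0$. Differentiation gives
$$W'=x-1+y-\log(1+y)+\kappa(1+y/x),\tag{S5}$$
$$wW''=x(1-x-y)-y^2-\frac{xy^2}{1+y}-\frac{2\kappa y}{x}.$$
At a zero of $W'$ we have $1-x\le y^2/2+\kappa+\kappa y/x$. Also $1-x+y=b/u\ge2\kappa$. Therefore
$$1-x-y=2(1-x)-(1-x+y)\le y^2+2\kappa y/x.$$
Since $0<x<1$, it follows that $wW''\le-xy^2/(1+y)<0$. ∎

### Web Appendix B2: Bounds for the first step

In this subsection $d=1-b$ and $s=a+b$. Define
$$A(a,b)=a\log\frac{1+a}{s}-\log\frac2{1+a}.$$
The path $(1,1)\to(a,1)\to(a,b)$ has gain $-A(a,b)$ and loss $ad$. The function $A$ is nonincreasing in $b$.

Let $u_0,V_0$ be the functions (S4) for the starting point $(1,1)$ and $l=z$. On the curve $b=1-z/a$ we have $s=u_0(a)$ and $A=-V_0(a)$. We use three points of this curve.

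| $a$ | $b$ | $s$ | $A$ | $A/(s-\sigma)$ |
|---|---|---|---|---|
| 0.60 | 0.51031 | 1.11031 | −0.00392 | negative |
| 0.75 | 0.60825 | 1.35825 | 0.05653 | 0.2190 |
| 1 | 0.70618 | 1.70618 | 0.15889 | 0.2622 |

**Lemma 3.** *A path from $(1,1)$ with loss at most $z$ and final level at most $\sigma$ has nonnegative gain.*

*Proof.* We have $V_0(z)=\log2-\chi(z)=0$ and $V_0(0.6)>0$. Lemma 2 with $\kappa=0$ gives $V_0\ge0$ on $[z,0.6]$. Since $\sigma<u_0(0.6)$, Lemma 1(b) completes the proof. ∎

**Lemma 4.** *Let $(a,b)\in[0,1]^2$ satisfy $ad\le z$ and $A(a,b)>0$. Then $a>0.6$ and $s>\sigma$, and $\kappa=A(a,b)/(s-\sigma)$ satisfies*
$$2\kappa\sigma\le b,\tag{S6}$$
$$\kappa s\le M(a,b):=b\log\frac sb-b\,\chi\Big(\frac{z-ad}{b^2}\Big).\tag{S7}$$

*Proof.* If $a\le z$, then $A(a,b)\le\chi(a)-\log2\le0$. If $z\le a\le0.6$, then $A(a,b)\le-V_0(a)\le0$. We may therefore work on
$$\mathcal R=\{(a,b):0.6\le a\le1,\ 1-z/a\le b\le1\},$$
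where $s>1.11$ and $d<0.49$. We prove both inequalities on all of $\mathcal R$, without assuming $\kappa>0$.

*Step 1: bounds on $\kappa$.* Apply Lemma 2 to $V_0+0.22\,u_0$ on $[0.6,0.75]$ and to $V_0+0.263\,u_0$ on $[0.6,1]$. Its hypothesis holds because $2(0.263)u_0(1)<1$. Each minimum is thus at an endpoint. The table then gives
$$\kappa\le0.22\quad\text{if }a\le0.75,\qquad \kappa\le0.263\quad\text{if }a\le1\tag{S8}$$
on the curve $b=1-z/a$. Increasing $b$ decreases $A$ and increases $s$, so (S8) holds throughout $\mathcal R$. Since $b>0.51$ on $\mathcal R$, and $b>0.608$ when $a\ge0.75$, (S6) follows.

*Step 2: reduction of (S7) to the boundary.* By concavity, $\chi(x)\le\log(1+\rho)+x\log(1+1/\rho)$ for every $\rho>0$. Hence
$$M\ge M_\rho:=b\log\frac sb-b\log(1+\rho)-\frac{z-ad}{b}\log(1+1/\rho).$$
Choose $\rho=z-\min(d,z)/5$, which depends only on $b$. Then $\rho\ge0.8z$, so $K=\log(1+1/\rho)<1.66$. For fixed $b$,
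$$(s-\sigma)\frac{\partial}{\partial a}(\kappa s-M_\rho)=\sigma\Big(\frac bs-\kappa\Big)+s\log\Big(1+\frac ds\Big)-\frac{Kd(s-\sigma)}b.\tag{S9}$$

On $\mathcal R$ we have $b/a\ge1/a-z/a^2\ge1-z$, so $b/s\ge(1-z)/(2-z)>0.4138$. By (S8), the first term on the right of (S9) exceeds $0.165$. Next,
$$s\log(1+d/s)\ge d-\frac{d^2}{2.22},\qquad 0\le d(s-\sigma)\le\min(d,z)-d(d+0.1).$$
The other two terms therefore sum to at least $-h(d)$, where
$$h(d)=1.66\,\frac{\min(d,z)-d(d+0.1)}{1-d}-d+\frac{d^2}{2.22}.$$

For $d\le z$ we have $h(d)=d\{0.66-0.166/(1-d)+d/2.22\}$, and the factor in braces is positive and increasing. For $z<d<0.49$,
$$h'(d)=1.66\Big\{1-\frac{1.1-z}{(1-d)^2}\Big\}-1+\frac d{1.11}<0.$$
Thus $h\le h(z)<0.164$, and (S9) is positive. It suffices to prove $\kappa s\le M_\rho$ at the largest admissible $a$. This is $z/d$ if $d\ge z$, and $1$ if $d\le z$.

*Step 3: the boundary $ad=z$.* Here $\rho=0.8z$ and $\log(1+\rho)<0.212$. With $\beta=b/s$,
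$$M_\rho/s\ge\beta\{\log(1/\beta)-0.212\}.$$
The right side decreases in $\beta$ for $\beta>0.41$. On this boundary $b/a=1/a-z/a^2$ decreases for $a\in[0.6,1]$.

If $a\le0.75$, then $\beta<1/2$ and the right side exceeds $0.24$. If $a\ge0.75$, then $\beta<0.448$ and it exceeds $0.264$. In both cases (S8) gives $\kappa s\le M_\rho$.

*Step 4: the boundary $a=1$, $0\le d\le z$.* Now $s=2-d$ and $s-\sigma=1/\mu-d$. Also $sA=s\log(2/s)\le d-d^2/4$. Hence
$$\kappa s\le\mu d+\frac{\mu(\mu-1/4)d^2}{1-\mu d}\le\mu d+1.01\,\frac{d^2}b,\tag{S10}$$
where we used $\mu(\mu-1/4)<0.958$ and $b/(1-\mu d)\le(1-z)/(1-\mu z)<1.049$.

The second derivative of $b\log(1+1/b)$ is $-1/\{b(1+b)^2\}\ge-1/(4b^3)$. Integrating twice from $b=1$ gives
$$b\log(1+1/b)\ge\log2-(\log2-\tfrac12)d-\frac{d^2}{8b}.$$
Use $(z-d)/b=z-(1-z)(d+d^2/b)$ and $\log2=\log(1+z)+zK_*$. For the tangent point $z$ in place of $\rho$, these give
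$$M_z\ge\mu d+\Big\{(1-z)K_*-\frac18\Big\}\frac{d^2}b\ge\mu d+0.92\,\frac{d^2}b.$$

Put $x_0=(z-d)/b^2$. Then $z-x_0=d(1-2z+zd)/b^2\ge0.41d/b^2$. Since $z-\rho=d/5$, every $x\in[\rho,z]$ satisfies $x-x_0\ge0.21d/b^2$ and $x(1+x)<0.381$. Therefore
$$M_\rho-M_z=b\int_\rho^z\frac{x-x_0}{x(1+x)}\,dx\ge0.11\,\frac{d^2}b.$$
Thus $M_\rho\ge\mu d+1.03\,d^2/b$. Comparison with (S10) completes the proof. ∎

### Web Appendix B3: Proof of Theorem 2(a)

By symmetry we may assume $\tau_b>\tau_*$, that is, $L(\infty)<z$.

*Step 1: a line for each time of negative gain.* Suppose $D(t_0)<0$. Then $s(t_0)>\sigma$ by Lemma 3. Put $b=S_1(t_0)$, which is less than one, and let
$$a=L(t_0)/(1-b),\qquad s=a+b.$$
Lemma 1(a), for the starting point $(1,1)$, gives $S_0(t_0)\le a\le1$ and
$$D(t_0)\ge-A(a,b)+b\log\{s/s(t_0)\}.\tag{S11}$$

Hence $A(a,b)>0$ and Lemma 4 applies. Let $\kappa>0$ be the number defined there. By (S6), $\kappa\le b/s$, so $b\log\{s/s(t_0)\}\ge\kappa\{s-s(t_0)\}$. Since $A(a,b)=\kappa(s-\sigma)$, we obtain
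$$D(t_0)\ge\kappa\{\sigma-s(t_0)\}.\tag{S12}$$

We claim that the same $\kappa$ satisfies
$$D(t)\ge\kappa\{\sigma-s(t)\}\qquad\text{whenever }s(t)\le\sigma.\tag{S13}$$
Any such $t$ exceeds $t_0$. Put $l=z-L(t_0)>0$, and define $u,V$ by (S4) for the starting point $(a,b)$. Consider the path that moves horizontally from $(a,b)$ to $(S_0(t_0),b)$ and then follows $(S_0,S_1)$ until time $t$. Its loss is at most $l$, and its gain is $b\log\{s/s(t_0)\}+D(t)-D(t_0)$. Lemma 1(b) and (S11) give
$$D(t)\ge-A(a,b)+V(w),\qquad u(w)=\max\{s(t),l/b\}.$$
It is therefore enough to show that $V(w)+\kappa s(t)\ge\kappa s$.

If $s(t)\le l/b$, this follows from $V(l/b)=M(a,b)$ and (S7).

Otherwise $u(w)=s(t)$ and $w\in[l/b,w_\sigma]$, where $u(w_\sigma)=\sigma$. By (S6) and Lemma 2, the minimum of $V+\kappa u$ on this interval is at an endpoint. At $l/b$ its value is at least $\kappa s$, again by (S7).

For the other endpoint, note that $a\ge l/b$ because $a\ge z$, and that
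$$u(a)=a+1-z/a>u_0(0.6)>\sigma.$$
Hence $w_\sigma<a$, and
$$(1,1)\to(a,1)\to(a,b)\to(w_\sigma,b)\to(w_\sigma,b-l/w_\sigma)$$
is a path with loss $z$ and final level $\sigma$. By Lemma 3 its gain $V(w_\sigma)-A(a,b)$ is nonnegative. This says that $V(w_\sigma)+\kappa\sigma\ge\kappa s$, and (S13) is proved.

*Step 2: one line for all times.* Let $\bar\kappa$ be the supremum of $\kappa$ over all $t_0$ with $D(t_0)<0$, and let $\bar\kappa=0$ if there is no such time. By (S6), $\bar\kappa<1/2$. Lemma 3, (S12) and (S13) give
$$D(t)\ge\bar\kappa\{\sigma-s(t)\}\qquad(0\le t\le\infty).\tag{S14}$$
Taking expectations at $t=C$ and using (S3),
$$\Psi(1)\ge2\bar\kappa\{c_*-\Pr(\delta=0)\}\ge0.$$

*Step 3: strict positivity.* Add one to all failure and censoring times. Then, with probability $\epsilon$, replace a Group 1 failure time by a uniform variable on $(0,1)$. The censoring probability does not increase. For small $\epsilon>0$ the new total loss $\epsilon+(1-\epsilon)L(\infty)$ is still below $z$. By Step 2, the new drift is nonnegative.

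By (S1),
$$D(t)+\log2=\int_0^t\log(1+S_1/S_0)\,dF_0+P\{S_0(t),S_1(t)\}.$$
The new value at time $t+1$ is obtained by replacing $S_1$ by $(1-\epsilon)S_1$ on the right. This strictly decreases the right side unless it is zero, and (S14) shows that $D(t)>-1/2>-\log2$. The original drift is therefore strictly larger than the new one, so it is positive. ∎

### Web Appendix B4: Proof of Theorem 2(b)

For small $d>0$, put $b=1-d$ and $s=2-d$. For $0\le w\le1$, let $(S_0,S_1)$ follow the path
$$(1,1)\to(1,b)\to(w,b)\to(w,0)\to(0,0)\tag{S15}$$
in finite time, resting at $(1,b)$ for one unit of time. With probability $2c/s<1$, let $C$ be uniform on this resting interval. Otherwise let $C$ be uniform on an interval after all failures. Then $\Pr(\delta=0)=c$ and $G$ has the stated properties. Moreover,
$$L(\infty)=d+wb,\qquad
\Psi(1)=-\log\frac2s+\Big(1-\frac{2c}s\Big)\Big\{b\log\frac sb-b\chi(w/b)\Big\}.\tag{S16}$$

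Take $w=(z-d)/b$, so that $\tau_b=\tau_*$. The expression in braces is $M(1,b)=\mu d+O(d^2)$. Since $(1-c_*)\mu=1/2$,
$$\Psi(1)=\mu(c_*-c)\,d+O(d^2).$$
This is negative for small $d$. Decreasing $w$ slightly keeps it negative and makes $\tau_b>\tau_*$.

Finally, the uncensored extremal pair shows that $\tau_{\rm rev}(c)\ge\tau_*$ for every $c$. Together with (a) and (b), this proves the last assertion of the theorem. ∎

## Web Appendix C: Proof of Theorem 3

*The construction.* Take $w=0$ in (S15), and choose $c$ so that the drift in (S16) vanishes. Then $1-\tau_b=2d$ and
$$1-c=\frac d2\Big(1+\frac1{\log2}\Big)+O(d^2).$$
By continuity, every $c$ sufficiently close to one arises from a small $d$. Thus the limit superior in Theorem 3 is at most $4\log2/(1+\log2)$.

*The bound.* Let $l>0$ be small and suppose $L(\infty)\le l$. Put $\kappa=\{\log2-\chi(l)\}/2>0$. We claim that
$$D(t)+\kappa s(t)\ge\kappa(2-l)-\log\frac2{2-l}\qquad\text{for all }t.\tag{S17}$$

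If $s(t)\ge2-l$, this follows from
$$D(t)\ge-\int_0^t\frac{dF_0+dF_1}{S_0+S_1}=-\log\frac2{s(t)}.$$

For the other cases, use (S4) with starting point $(1,1)$, and let $W=V+\kappa u$. The right side of (S17) is $W(1)$. If $s(t)\le l$, Lemma 1(b) gives $D(t)\ge V(l)=2\kappa>W(1)$.

If $l<s(t)<2-l$, Lemma 1(b) gives $D(t)+\kappa s(t)\ge W(w)$ for some $w\in[l,1]$. On $(l,0.4]$ we have $2\kappa u\le1.4\log2<1$, so Lemma 2 excludes a local minimum of $W$. On $[0.4,1]$, equation (S5) gives, uniformly in $w$,
$$W'(w)=-\frac1{1+w}+\kappa+O(l),$$
which is negative for small $l$. Since $W(l)\ge2\kappa>W(1)$, the minimum of $W$ is at $1$. This proves (S17).

If $\Pr(\delta=0)\le c$, then (S3) and (S17) give
$$\Psi(1)\ge2\kappa(1-c)-\kappa l-\log\frac2{2-l}.$$
Fix $0<\gamma<2\log2/(1+\log2)$ and take $l=\gamma(1-c)$. As $c\uparrow1$, the right side divided by $1-c$ tends to
$$\log2-\gamma(1+\log2)/2>0.$$
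Hence $\tau_{\rm rev}(c)\le1-2\gamma(1-c)$ for all $c$ sufficiently close to one. Letting $\gamma$ increase to $2\log2/(1+\log2)$ completes the proof. ∎
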